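# How ill-conditioned can a convergent embedding be? Positive definite Toeplitz matrices in circulants of twice the size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Domínguez solve Toeplitz equations of order $n$ by embedding the matrix $T$ in a circulant $C$ of order $2n$ and multiplying alternately by $C$ and $C^{-1}$. Their convergence test can only succeed when the condition number $\kappa(T)$ is below $3+2\sqrt2$. We ask how much ill-conditioning the iteration itself can tolerate, for positive definite $T$ and Hermitian $C$. For every even $n$ and every bound $\rho>0$ on the spectral radius of the iteration matrix, we find the exact maximum of $\kappa(C)$ over positive definite embeddings. It is given by a scalar recursion, is attained by a real symmetric matrix, and for fixed $\rho$ is asymptotic to an explicit constant times $n^{(4/\pi)\arctan\sqrt\rho}$. In particular, for even $n$ the condition numbers of the convergent embeddings fill an interval $[1,K_n)$, where $K_n\sim 2\Gamma(1/4)^4n/\pi^3$. The supremum of $\kappa(T)$ is smaller by a factor of at most $4+2\sqrt2$. For odd $n$ we prove upper bounds with the same asymptotics.

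*Keywords:* Toeplitz matrices; Circulant matrices; Embeddings; Condition number; Discrete Hilbert transform

## 1. Introduction

Circulant embeddings serve several purposes in the treatment of Toeplitz matrices. They supply circulant and skew-circulant preconditioners [1], and the leading block of the inverse circulant is an approximate inverse whose clustering properties have been studied in [2–4]. The existence of nonnegative definite embeddings is discussed in [5].

Ferreira and Domínguez [6] turned the embedding into a solver, with two circular convolutions per step. They characterized its convergence by an eigenvalue condition, gave a cheap sufficient test, and observed that ill-conditioning limits the method. They did not quantify this limit.

Weighted norm inequalities suggest what to expect. The weights for which the Hilbert transform is bounded are described in [7,8], and its norm for power weights is known exactly [9]. Such weights give finite bases whose conditioning grows as a power of the dimension; see [10] and the references there. These results point to a power law, and [9] suggests its exponent. To our knowledge, however, neither the extremal matrices of a given order nor the constant in that law have been found.

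This paper solves the finite problem. Let $n$ be even, and consider the positive definite circulants $C$ of order $2n$ whose iteration matrix has spectral radius at most $\rho$. We determine the largest condition number $M_n$ among them, and prove that for fixed $\rho>0$

$$M_n\sim\frac{\Gamma(\frac12-a)^2}{\Gamma(\frac12+a)^2}\Big(\frac{4n}{\pi}\Big)^{4a},\qquad a=\frac1\pi\arctan\sqrt\rho. \tag{1}$$

The condition numbers of $C$ and of the embedded matrix $T$ agree up to a factor that depends only on $\rho$. Taking $\rho=1$, we conclude that the method can converge for positive definite matrices with $\kappa(T)$ of order $n$, but not of any larger order.

Section 2 restates the convergence condition in terms of a discrete Hilbert transform. In Section 3 we bound the ratio of two eigenvalues of $C$ by means of certain reflection coefficients, which are analyzed in Section 4. Section 5 contains the extremal matrices, the proof of (1), and the consequences for the algorithm.

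## 2. Preliminaries

Let $T$ be a Hermitian positive definite Toeplitz matrix of order $n\ge2$, and let

$$C=\begin{bmatrix}T&S\\S&T\end{bmatrix}$$

be a nonsingular Hermitian circulant. Only the real diagonal element $\alpha$ of $S$ is free. The eigenvalues $f_j$ of $C$ are the DFT of its first row, and are indexed modulo $2n$. Those of even index belong to $T+S$, and the others to $T-S$.

By the proof of [6, Theorem 2], the iteration matrix is

$$\tfrac14(2I-A-A^{-1}),\qquad A=(T+S)^{-1}(T-S).$$

We call its spectral radius the *rate* of $C$. The iteration converges for all starting vectors if and only if the rate is less than 1. The eigenvalues $\lambda$ of $T^{-1}S$ are real, and those of the iteration matrix are $\lambda^2/(\lambda^2-1)$. Hence convergence means $\lambda^2<1/2$, and it forces $C$ to be positive definite.

Fix $\rho>0$ and put

$$\epsilon=\sqrt\rho,\qquad \omega=\sqrt{1+\rho},\qquad \tau=\omega-\epsilon=\frac1{\omega+\epsilon}.$$

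We say that $C$ is *admissible* if it is positive definite with rate at most $\rho$. For positive definite $C$, this is equivalent to

$$\tau^2(T+S)\le T-S\le\tau^{-2}(T+S). \tag{2}$$

In that case $T\pm S\le 2T\le(1+\tau^{-2})(T\pm S)$. Together with eigenvalue interlacing, this gives

$$\frac{\kappa(C)}{1+\tau^{-2}}\le\kappa(T)\le\kappa(C). \tag{3}$$

Now let $h=\pi/(2n)$ and $s_j=\sin jh$. For all integers $j$, define

$$H_j=\frac1{ns_j}\quad(j\text{ odd}),\qquad H_j=0\quad(j\text{ even}).$$

The skew-symmetric matrix $H=(H_{j-l})_{0\le j,l<2n}$ is a discrete Hilbert transform. Since $H_{j+2n}=-H_j$, it acts on the antiperiodic sequences, $x_{j+2n}=-x_j$, and commutes with their shifts. Let $U$ be its block of odd rows and even columns. Let $F=\operatorname{diag}(f_j)$, with even and odd blocks $F_e$ and $F_o$.

We also need the space $V$ of the functions

$$q(t)=\sum_{r=0}^{n-1}\xi_re^{i(2r-n+1)ht},\qquad \xi\in\mathbb C^n.$$

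It is closed under conjugation, and a nonzero element has at most $n-1$ zeros modulo $2n$. Evaluating the quadratic form of $C$ at $(\xi,\pm\xi)$ gives

$$\xi^*(T+S)\xi=\frac1n\sum_{j\text{ even}}f_j|q(j)|^2,\qquad \xi^*(T-S)\xi=\frac1n\sum_{j\text{ odd}}f_j|q(j)|^2, \tag{4}$$

where the sums run over one period.

**Theorem 1.** *The matrix $U$ is orthogonal, so that $H^2=-I$. If $C$ is positive definite and $W=F_o^{1/2}UF_e^{-1/2}$, the following are equivalent:*

*(a) $C$ is admissible;*

*(b) $\|W\|\le1/\tau$ and $\|W^{-1}\|\le1/\tau$;*

*(c) $x^\top F(\epsilon I-H)x\ge0$ for all real $x$.*

**Proof.** Trigonometric interpolation gives

$$q(t)=\sum_{l\text{ even}}q(l)\,\frac{\sin(\pi(t-l)/2)}{n\sin(t-l)h},\qquad q\in V. \tag{5}$$

Thus $U$ maps the numbers $(-1)^{\lfloor j/2\rfloor}q(j)$ of even index to those of odd index. By (4) with $C=I$, it is orthogonal. For general $C$, (4) shows that (2) holds exactly when the singular values $\sigma$ of $W$ lie in $[\tau,1/\tau]$, which is (b).

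The symmetric matrix $F^{-1/2}(FH-HF)F^{-1/2}$ has zero diagonal blocks and off-diagonal block $W-W^{-\top}$. Its eigenvalues are therefore $\pm(\sigma-1/\sigma)$. Condition (c) says that they do not exceed $2\epsilon=1/\tau-\tau$, and this is again (b). □

By (c), a cyclic shift of the $f_j$ preserves admissibility.

## 3. The bound

Put $g_0=\epsilon$ and $g_j=-H_j$ for $j\ne0$, so that $g_{-j}=(-1)^jg_j$. The Toeplitz matrix $R_k=(g_{j-l})_{0\le j,l\le k}$ has symmetric part $\epsilon I$. It therefore has an inverse $G$, whose symmetric part is also positive definite. Define

$$b_k=G_{10}/G_{00},\qquad c_k=G_{k0}/G_{00}\qquad(k\ge1),$$

together with $b_0=0$ and $c_0=1$. The $c_k$ are the reflection coefficients of Levinson's algorithm for $R_k$. They depend on $n$ and $\rho$, but not on $C$. We write $\eta_k=(-1)^k$.

**Theorem 2.** *For $k\ge1$ we have $1-\eta_kc_k^2>0$. If $C$ is admissible and $1\le k\le n$, then*

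$$c_k^2\,(f_{j+k}+\eta_kf_j)^2\le4f_jf_{j+k}\qquad\text{for all }j. \tag{6}$$

**Proof.** We may take $j=0$. The symmetries of $R_k$ give $G_{kk}=G_{00}>0$ and $G_{0k}=\eta_kG_{k0}$. Apply Theorem 1(c) to $x=Gz$, padded with zeros, where $z$ is supported on $\{0,k\}$. After division by $G_{00}$ we obtain

$$f_0z_0^2+c_k(f_k+\eta_kf_0)z_0z_k+f_kz_k^2\ge0.$$

The discriminant gives (6). The first assertion is trivial for odd $k$. For even $k$ it follows from $z^\top Gz>0$ for $z\ne0$. □

We will see that $c_k>0$. Then (6) says that $f_{j+k}/f_j$ and its reciprocal are at most

$$M_k=\Big(c_k^{-1}+\sqrt{c_k^{-2}-\eta_k}\,\Big)^2. \tag{7}$$

## 4. Analysis of the coefficients

The first theorem of this section computes $M_1,\dots,M_n$ in $O(n)$ operations. Nonlinear recursions of this kind are familiar for semiclassical weights on the circle [11]. The second identity in the proof uses the idea behind Grünbaum's commuting tridiagonal matrices [12].

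**Theorem 3.** *We have $b_1=c_1=1/(\epsilon ns_1)$ and, for $k\ge1$,*

$$b_{k+1}=b_k+\eta_kc_kc_{k+1}, \tag{8}$$

$$s_{k+1}c_{k+1}-s_{k-1}c_{k-1}=\frac{b_kc_k}{1-\eta_kc_k^2}\,(s_{k+1}-s_{k-1}). \tag{9}$$

**Proof.** The initial values follow by inverting $R_1$. Let $p$ be the first column of $R_k^{-1}$, scaled so that $p_0=1$ and extended by zeros to all integers. Put $z_j=\sum_lg_{j-l}p_l$. Then $z_0>0$ and $z_1=\dots=z_k=0$. Levinson's step produces the corresponding column for $R_{k+1}$:

$$p_j+(-1)^{k+1-j}c_{k+1}p_{k+1-j},\qquad c_{k+1}=-z_{k+1}/z_0.$$

Its element of index 1 gives (8), also for $k=0$. The preceding step gives $p_{k-1}=c_{k-1}-c_kb_{k-1}$.

We use two identities, valid for every finitely supported $p$:

$$\sum_j(-1)^j(p_{j+1}+p_{j-1})z_j=0,\qquad \sum_j(s_{2j+1-k}\,p_{j+1}-s_{2j-1-k}\,p_{j-1})z_{k-j}=0.$$

In the first, the coefficient of $p_jp_l$ is $-(-1)^j(g_{j-l-1}+g_{j-l+1})$, which is antisymmetric in $j$ and $l$. In the second it is $s_{d-m-1}g_{m+1}-s_{d-m+1}g_{m-1}$, where $d=j-l$ and $m=k-j-l$. The symmetric part of this coefficient is

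$$-\cos(dh)\,(s_{m+1}g_{m+1}-s_{m-1}g_{m-1}),$$

and it vanishes because $s_mg_m$ depends only on the parity of $m$.

For our $p$, only three terms survive in each sum. The first identity gives $z_{-1}=b_{k+1}z_0$. The second gives

$$s_{k+1}(z_{k+1}+c_kz_{-1})+s_{k-1}p_{k-1}z_0=0,$$

that is,

$$s_{k+1}\Delta_k^+=s_{k-1}\Delta_k^-,\qquad \Delta_k^\pm=c_{k\pm1}-c_kb_{k\pm1}. \tag{10}$$

By (8), $b_{k\pm1}=b_k+\eta_kc_kc_{k\pm1}$. Hence

$$\Delta_k^\pm=(1-\eta_kc_k^2)c_{k\pm1}-b_kc_k, \tag{11}$$

and (10) becomes (9). □

Next we find which of the bounds (7) is the largest.

**Theorem 4.** *For $1\le k<n$ we have $0<c_{k+1}\le c_{k-1}$. Every admissible $C$ satisfies*

$$\kappa(C)\le\max(M_{n-1},M_n),$$

*and this maximum is $M_n$ when $n$ is even.*

**Proof.** We use induction on $k$, with the hypotheses

$$b_k>0,\quad c_k>0,\quad b_{k-1}\ge0,\quad \Delta_k^-\ge0,\quad \Delta_{k-1}^+\ge0.$$

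They hold for $k=1$, since $\Delta_1^-=1$ and $\Delta_0^+=0$. Suppose that they hold up to some $k<n$. As $0\le s_{k-1}<s_{k+1}$, (10) gives $0\le\Delta_k^+\le\Delta_k^-$. By (11), $0<c_{k+1}\le c_{k-1}$.

For even $k$, (8) gives $b_{k+1}>0$. For odd $k$, we have $b_{k+1}=b_{k-1}+c_k(c_{k-1}-c_{k+1})>0$, where for $k=1$ we use $c_2<1$. Finally,

$$\Delta_{k+1}^-=c_k-c_{k+1}b_k\ge c_k-c_{k-1}b_k=\Delta_{k-1}^+\ge0.$$

This completes the induction. Thus $M_k$ is nondecreasing along each parity class. Any two indices are at cyclic distance at most $n$, so the bound on $\kappa(C)$ follows.

To compare $M_{n-1}$ and $M_n$, put $X_k=s_kc_k$ and

$$\Phi_k=\eta_k(X_{k+1}^2-X_k^2)-|s_{k+1}b_{k+1}-e^{ih}s_kb_k|^2.$$

Using (8) and $s_{k+1}-e^{ih}s_k=e^{-ih}s_k-s_{k-1}=s_1e^{-ikh}$, we find that

$$\eta_k\Phi_k=\psi_k(X_{k+1}),\qquad \eta_k\Phi_{k-1}=\psi_k(-X_{k-1}),$$

where

$$\psi_k(X)=(1-\eta_kc_k^2)X^2-2s_1b_kc_k\cos(kh)X-X_k^2-\eta_ks_1^2b_k^2.$$

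By (9), these two values of $\psi_k$ are equal. Hence $\Phi_k=\Phi_0=0$ for all $k$. For even $n$, the equation $\psi_n(-X_{n-1})=0$ reads

$$(1-c_n^2)s_{n-1}^2c_{n-1}^2=c_n^2+s_1^2b_n^2.$$

It implies $c_n^{-2}-1\ge c_{n-1}^{-2}$, and then (7) gives $M_n\ge M_{n-1}$. □

## 5. Sharpness of the bound

Until Section 5.1, $n$ is even. We construct an admissible circulant with condition number $M_n$. The starting point is a sequence whose Hilbert transform is proportional to it on each half of the circle, with opposite signs. This imitates the classical extremal functions for the conjugate function [9,13].

**Theorem 5.** *There are positive numbers $y_0,\dots,y_n$ such that $Y(j)=\sum_{l=0}^nH_{j+l}y_l$ satisfies*

$$Y(0)=\tau y_0,\qquad Y(n)=y_n/\tau,\qquad Y(j)=\omega y_j,\quad Y(-j)=-\epsilon y_j\quad(0<j<n). \tag{12}$$

*Moreover, the larger of $(y_0/y_n)^2$ and $(y_n/y_0)^2$ is $M_n$.*

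**Proof.** The real antiperiodic sequences with $x_{-j}=-x_j$ form a space of dimension $n$. Some nonzero $x$ in it satisfies the $n-1$ equations

$$(Hx)_j=-\tau x_j,\qquad 0<j<n.$$

The sequence $Hx$ is even and antiperiodic, so $(Hx)_n=0$.

Put $y=(\tau x-Hx)/(2\tau\omega)$. Since $H^2=-I$ and $1+\tau^2=2\tau\omega$, we have $Hy=x-\tau y$, and so $y\ne0$. Furthermore $y_n=x_n/(2\omega)$, while $y_{-j}=0$ and $y_j=x_j/\omega$ for $0<j<n$. Therefore $Y(j)=-(Hy)_{-j}$, and (12) follows.

In particular,

$$d_jy_j-\sum_{l=1}^nH_{j+l}y_l=H_jy_0,\qquad 1\le j\le n,$$

where each $d_j$ is $\omega$ or $1/\tau$, and so exceeds 1. The matrix $(H_{j+l})$ is nonnegative. Its norm is at most 1, since up to sign and column order it is a submatrix of $H$. Hence $y_0\ne0$, and we may assume $y_0>0$. The Neumann series shows that all $y_j\ge0$. The equations then give $y_j>0$, first for odd $j$ and then for even $j$.

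Finally, (12) gives $R_n(y_0,\dots,y_n)^\top=\omega(y_0,0,\dots,0,-y_n)^\top$. With $G=R_n^{-1}$, this yields

$$y_0=\omega G_{00}(y_0-c_ny_n),\qquad y_n=\omega G_{00}(c_ny_0-y_n).$$

Eliminating $G_{00}$ we get $y_0/y_n+y_n/y_0=2/c_n$, which is the last assertion. □

Put $\tilde y_j=y_{n-j}$. The extremal eigenvalues will be the ratios $\tilde y_j/y_j$. To study them, we extend $Y$ to non-integer arguments in two ways:

$$E(t)=\sum_{l\text{ even}}\frac{y_l}{n\sin(t+l)h},\qquad O(t)=\sum_{l\text{ odd}}\frac{y_l}{n\sin(t+l)h},$$

where $0\le l\le n$. Thus $E(j)=Y(j)$ for odd $j$, and $O(j)=Y(j)$ for even $j$.

The same constructions applied to $\tilde y$ give $\tilde E(t)=E(n-t)$, $\tilde O(t)=O(n-t)$ and $\tilde Y(j)=Y(n-j)$. All these functions are antiperiodic, so

$$\tilde Y(0)=\tilde y_0/\tau,\qquad \tilde Y(n)=\tau\tilde y_n,\qquad \tilde Y(j)=\omega\tilde y_j,\quad \tilde Y(-j)=\epsilon\tilde y_j\quad(0<j<n). \tag{13}$$

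On $(0,n)$ the functions $E,O,\tilde E,\tilde O$ are positive. They are also log-convex there, being sums of log-convex terms.

**Theorem 6.** *For $0<t<n$ we have $E(t)\tilde O(t)\ge\tau^2\tilde E(t)O(t)$.*

**Proof.** Each product expanded below is $2n$-periodic, has only simple poles, and tends to zero as $\operatorname{Im}t\to\pm\infty$. By Liouville's theorem, if its residues at the points $-l$ are $d_l/(nh)$, then $\sum d_l=0$ and the product equals $n^{-1}\sum d_l\gamma_l(t)$, where $\gamma_l(t)=\cot(t+l)h$.

Let $w_l=y_l\tilde y_l$, so that $w_l=w_{n-l}$. Reading off the residues from (12) and (13), we obtain

$$E\tilde O+\tilde EO=\frac{2\omega w_0}{n}(\gamma_0-\gamma_n),\qquad E\tilde O-\tilde EO=\frac{2\epsilon}n\sum_{l=0}^n(-1)^lw_l\gamma_l. \tag{14}$$

The partial sums $\Sigma_m=\sum_{l=0}^m(-1)^lw_l$ therefore satisfy $\Sigma_n=0$, and by symmetry $\Sigma_m=-\Sigma_{n-1-m}$. We claim that

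$$|\Sigma_m|\le w_0,\qquad 0\le m<n. \tag{15}$$

To see this, consider $E(t)E(t+1)-O(t)O(t+1)$. Its coefficients are

$$d_l=(-1)^l\big(y_lY(1-l)-y_{l-1}Y(-l)\big),\qquad 0\le l\le n+1,$$

with $y_{-1}=y_{n+1}=0$. By (12) they vanish for $1<l<n$, and

$$E(t)E(t+1)-O(t)O(t+1)=\frac\omega n\big(y_0y_1(\gamma_0-\gamma_1)+y_{n-1}y_n(\gamma_n-\gamma_{n+1})\big).$$

This is positive for $0<t<n-1$. Multiplying the resulting inequalities at $t$ and at $n-1-t$ gives

$$(E\tilde E)(t)\,(E\tilde E)(t+1)>(O\tilde O)(t)\,(O\tilde O)(t+1).$$

Both $E\tilde E$ and $O\tilde O$ are log-convex and symmetric about $n/2$, hence nonincreasing on $(0,n/2]$. For even $j$ with $2\le j\le n/2$, we deduce that

$$\omega^2w_{j-1}=(E\tilde E)(j-1)\ge(O\tilde O)(j)=\omega^2w_j,\qquad \omega^2w_j\le(O\tilde O)(0)=w_0.$$

Thus $\Sigma_m$ is nonincreasing along the even $m\le n/2$. The last such $m$ is $n/2$ or $n/2-1$. There $\Sigma_m=w_{n/2}/2$, because $\Sigma_{n/2}=-\Sigma_{n/2-1}$. So $0<\Sigma_m\le w_0$ for even $m\le n/2$. For odd $m<n/2$, it follows that $\Sigma_m=\Sigma_{m+1}-w_{m+1}$ lies in $[-w_0,w_0]$. Symmetry gives the rest of (15).

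Summation by parts in (14) now yields, on $(0,n)$,

$$E\tilde O-\tilde EO=\frac{2\epsilon}n\sum_{m=0}^{n-1}\Sigma_m(\gamma_m-\gamma_{m+1})\ge-\frac\epsilon\omega(E\tilde O+\tilde EO).$$

Since $(\omega-\epsilon)/(\omega+\epsilon)=\tau^2$, the theorem follows. □

We can now prove the main result.

**Theorem 7.** *For even $n$ and $\rho>0$, the maximum of $\kappa(C)$ over the admissible circulants of order $2n$ is $M_n$. It is attained by the real symmetric circulant with eigenvalues*

$$f_j=f_{-j}=y_{n-j}/y_j,\qquad 0\le j\le n.$$

**Proof.** We have $f_n/f_0=(y_0/y_n)^2$. By Theorems 4 and 5, it suffices to show that this circulant is admissible.

Since $f_{j+n}=1/f_j$, the shift by the even number $n$ takes $W$ to $W^{-\top}$, up to signed permutations. Hence $\|W\|=\|W^{-1}\|$. By Theorem 1(b), we only need to prove that

$$Q(q)=\sum_{j\text{ even}}f_jq(j)^2-\tau^2\sum_{j\text{ odd}}f_jq(j)^2\ge0$$

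for real-valued $q\in V$. We will write $Q$ as a sum of squares.

The functions

$$u=O\cos\frac{\pi t}2+\tau^{-1}E\sin\frac{\pi t}2,\qquad \tilde u=\tilde O\cos\frac{\pi t}2+\tau\tilde E\sin\frac{\pi t}2$$

are combinations of translates of the kernel in (5), so they belong to $V$. Let $\chi_j=(-1)^{\lfloor j/2\rfloor}$. For $0<j<n$, (12) and (13) give

$$\begin{aligned}u(\pm j)&=\chi_j\omega y_j,&\tilde u(\pm j)&=\chi_j\omega\tilde y_j&&(j\text{ even}),\\ u(\pm j)&=\chi_j\omega y_j/\tau,&\tilde u(\pm j)&=\chi_j\omega\tau\tilde y_j&&(j\text{ odd}).\end{aligned}$$

They also give $u(0)=2\omega y_0$, $\tilde u(0)=2\omega\tilde y_0$ and $u(n)=\tilde u(n)=0$. By interpolation, $u$ and $\tilde u$ are even functions. Moreover,

$$Q(q)=f_nq(n)^2+\sum_{|j|<n}(-1)^j\frac{\tilde u(j)}{u(j)}q(j)^2.$$

For $1\le m<n/2$, the function $u$ changes sign at some $t_m\in(2m-1,2m)$. The points $\pm t_m$ and $n$ are $n-1$ distinct zeros. They are therefore all the zeros of $u$, they are simple, and both extreme Fourier coefficients of $u$ are nonzero. Consequently $\tilde u/u$ has a finite limit $\ell$ at $n$, and is bounded as $\operatorname{Im}t\to\pm\infty$.

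The $2n$-periodic function $\pi\tilde uq^2/(u\sin\pi t)$ then tends to zero as $\operatorname{Im}t\to\pm\infty$, so its residues in a period add up to zero. This gives

$$Q(q)=(f_n-\ell)q(n)^2+\sum_m\mu_m\big(q(t_m)^2+q(-t_m)^2\big),\qquad \mu_m=-\frac{\pi\tilde u(t_m)}{u'(t_m)\sin\pi t_m}.$$

The signs of the coefficients follow from Theorem 6 and the identity

$$O\tilde u-\tilde Ou=-\tau^{-1}(E\tilde O-\tau^2\tilde EO)\sin\frac{\pi t}2. \tag{16}$$

On $(2m-1,2m)$, the function $\sin(\pi t/2)$ has the sign of $u(2m-1)$, which is opposite to that of $u'(t_m)$. So (16) gives $\tilde u(t_m)/u'(t_m)\ge0$. As $\sin\pi t_m<0$, we get $\mu_m\ge0$.

On $(n-1,n)$, the functions $u$ and $\sin(\pi t/2)$ have the same sign, so (16) gives $\tilde u/u\le\tilde O/O$. Letting $t\to n$, we obtain $\ell\le\tau^2f_n<f_n$. Hence $Q\ge0$. □

### 5.1. Growth of the bound

Here $n$ may be even or odd. We need one case of the Fisher–Hartwig formula, due to Ehrhardt [14]; see also [15, Theorem 1.1]. Let $\mu,\nu\in(-1,1)$ with $|\mu-\nu|<1$. Let $D_k(\mu,\nu)$ be the Toeplitz determinant of order $k$ with symbol $(-z)^\mu z^\nu$ on $|z|=1$, using principal branches. Then

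$$D_k(\mu,\nu)\sim4^{\mu\nu}k^{-\mu^2-\nu^2}\,\mathsf G(1+\mu)\mathsf G(1-\mu)\mathsf G(1+\nu)\mathsf G(1-\nu), \tag{17}$$

where $\mathsf G$ is the Barnes function, which satisfies $\mathsf G(x+1)=\Gamma(x)\mathsf G(x)$.

**Theorem 8.** *For fixed $\rho>0$ and $n\to\infty$, both $M_{n-1}$ and $M_n$ are asymptotic to the right-hand side of (1).*

**Proof.** Put $\beta=\frac12-a$, so that $0<\beta<\frac12$ and $\cot\pi\beta=\epsilon$. For fixed $k$ and $n\to\infty$, the matrix $R_k$ tends to the Toeplitz matrix with symbol

$$\epsilon-i\operatorname{sgn}\operatorname{Im}z=\omega(-z)^\beta z^{-\beta}.$$

Let $\hat b_k$ and $\hat c_k$ be the limits of $b_k$ and $c_k$. Cramer's rule and (17) give

$$\hat c_k=\frac{D_k(\beta-1,-\beta)}{D_k(\beta,-\beta)}\sim Lk^{-2a},\qquad L=4^\beta\,\frac{\Gamma(1-\beta)}{\Gamma(\beta)}.$$

By (8) and Theorem 4, the numbers $b_0,\dots,b_n$ are partial sums of an alternating series with nonincreasing terms. The same holds for the $\hat b_k$, so $\hat b_k=\hat b+O(k^{-4a})$ for some $\hat b$. Summing the limiting form of (9) gives

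$$(k+1)\hat c_{k+1}+k\hat c_k=\hat c_1+\sum_{j=1}^k\frac{2\hat b_j\hat c_j}{1-\eta_j\hat c_j^2}.$$

The left side is asymptotic to $2Lk^{2\beta}$, and the right side is $(\hat b/\beta+o(1))Lk^{2\beta}$. Hence $\hat b=2\beta$.

We return to finite $n$, and put $N=\lceil\sqrt n\,\rceil$. For $k\le N+1$, the elements of $R_k$ differ from their limits by $O(N/n^2)$, so the difference has norm $O(1/n)$. Also

$$\|G\|\le1/\epsilon,\qquad G_{00}=\epsilon\|Ge_0\|^2\ge\epsilon/\omega^2.$$

Therefore $b_k-\hat b_k$ and $c_k-\hat c_k$ are $O(1/n)$ for these $k$. In particular,

$$X_k=s_kc_k\sim Lh^{2a}s_k^{2\beta}\qquad(k=N,\ N+1). \tag{18}$$

For $N\le k\le n$, Theorem 4 gives $c_k=O(n^{-a})$. The number $b_k$ lies between $b_N$ and $b_{N+1}$, so it equals $2\beta+O(n^{-2a})$. Thus, uniformly for $N<k<n$, (9) becomes

$$X_{k+1}-X_{k-1}=\big(2\beta+O(n^{-2a})\big)\frac{s_{k+1}-s_{k-1}}{s_k}X_k,$$

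and the coefficient of $X_k$ is positive. For bounded $\nu$, the mean value theorem gives

$$s_{k+1}^\nu-s_{k-1}^\nu=\big(\nu+O(1/N)\big)\frac{s_{k+1}-s_{k-1}}{s_k}s_k^\nu.$$

Let $\delta=1/\log^2n$. For large $n$, these two relations show by induction that bounds of the form

$$m_-s_k^{2\beta-\delta}\le X_k\le m_+s_k^{2\beta+\delta}$$

extend from $k=N,N+1$ to all $N\le k\le n$. Since $s_k^{\pm\delta}\to1$ uniformly, (18) allows us to take $m_\pm\sim Lh^{2a}$. We conclude that $c_{n-1}\sim c_n\sim Lh^{2a}$. By (7), both $M_{n-1}$ and $M_n$ are asymptotic to $4L^{-2}h^{-4a}$, which is (1). □

### 5.2. Consequences and discussion

For even $n$, let $K_n$ be the value of $M_n$ at $\rho=1$. Then $a=1/4$, and (1) becomes

$$K_n\sim\frac{2\,\Gamma(1/4)^4}{\pi^3}\,n\approx11.146\,n.$$

**Theorem 9.** *Let $n$ be even. Consider the Hermitian embeddings $C$ of order $2n$, of positive definite Toeplitz matrices $T$, for which the iteration converges. The set of their condition numbers $\kappa(C)$ is $[1,K_n)$, and*

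$$\frac{K_n}{4+2\sqrt2}\le\sup\kappa(T)\le K_n.$$

*The same holds if only real symmetric matrices are considered.*

**Proof.** A convergent embedding is positive definite. It remains admissible for $\rho=1$ when its largest eigenvalue is slightly increased, so $\kappa(C)<K_n$.

Conversely, let $C$ be the matrix of Theorem 7 for $\rho=1$. For $\delta>0$, the matrix $C+\delta I$ satisfies (2) strictly, so its iteration converges. Its condition number takes every value in $(1,K_n)$, and the identity matrix gives the value 1. The bounds on $\kappa(T)$ follow from (3), since $\tau^{-2}=3+2\sqrt2$. □

The recursion gives $K_2=17+12\sqrt2\approx34$, $K_4\approx55$ and $K_8\approx99$. The corresponding values of the asymptotic formula are about 22, 45 and 89.

The test in [6, Theorem 6] requires

$$d=\frac{\lambda_{\max}(T+S)+\lambda_{\max}(T-S)}{\lambda_{\min}(T+S)+\lambda_{\min}(T-S)}<3+2\sqrt2,$$

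with a positive denominator. Since $\kappa(T)\le d$, it certifies no matrix with $\kappa(T)\ge5.83$. By Theorem 9, for large even $n$ the iteration converges for some real matrices with $\kappa(T)>1.6\,n$.

In the other direction, Theorems 4 and 8 apply to both parities. For large $n$, no real $\alpha$ makes the iteration converge on a positive definite $T$ with $\kappa(T)\ge11.15\,n$. If $\kappa(T)\ge n^p$ along a sequence of such matrices, with $0<p\le1$, then the lower limit of the rates is at least $\tan^2(\pi p/4)$.

**Remark.** No such bound holds for general nonsymmetric matrices. For $x>1$ and $\alpha=2/(x^2+x^{-2})$, take

$$T=\begin{bmatrix}1&\alpha x\\\alpha/x&1\end{bmatrix},\qquad S=\begin{bmatrix}\alpha&\alpha/x\\\alpha x&\alpha\end{bmatrix}.$$

Then $\det(S-\lambda T)=(1-\alpha^2)\lambda^2$, so the rate is zero, although $\kappa(T)\to\infty$ as $x\to1$.

## 6. Conclusions

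For positive definite circulants of order $2n$, the rate of the embedding iteration limits the condition number. When $n$ is even, the exact limit is determined by one reflection coefficient of a shifted discrete Hilbert transform, and a real symmetric matrix attains it. At the threshold of convergence this limit grows linearly with $n$.

The corresponding limit for the Toeplitz matrix itself has been determined only up to a constant factor. For odd $n$ we have proved only the upper bound, and circulants of order greater than $2n$ have not been considered.
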